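# A short proof of convergence for the recursive deterministic perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tajine and Elizondo proved that their growing method for the recursive deterministic perceptron (RDP) separates any two disjoint finite subsets of $\mathbb{R}^d$. However its subsets are selected, the method never gets stuck, and it stops within $n-1$ steps on $n$ points. We give a proof of a few lines, based on the vector space of weighted sums available to the next neuron. It uses one norm inequality and a dimension count, and needs no convex hulls or separation theorem. The bound improves to $n-2$ steps, which is best possible for this method. The same argument covers the general algorithm of Tajine and Elizondo and their algorithm for $m$ classes.

*Keywords:* Convergence; Growing methods; Indicator function; Linear separability; Recursive deterministic perceptron

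## 1. Introduction

A single threshold neuron can tell two classes apart only when they are linearly separable (LS). The RDP of Tajine and Elizondo (1998) treats classes which are not linearly separable (NLS) by adding intermediate neurons (INs) one at a time. Each IN separates a selected subset from all the other points, and its output becomes a new component of every input vector. In their specialized algorithm, the subset must consist of points of one class that have not been selected before.

Their main result (Theorems 14 and 15 of their paper) is a guarantee for *every* sequence of selections: while the classes are NLS a further selection is possible, and at most $n-1$ selections are made.

The idea of the present proof is to look at functions on the original points, and to ignore the geometry of the augmented vectors. The weighted sums available to the next neuron form a vector space. This space contains the indicator of each selected subset, and so it contains the indicator of the set $R$ of unselected points. If $R$ lies within one class, the class label is a combination of these indicators, and we are done. Otherwise, a large weight on the indicator of $R$ lets us disregard the other points and cut off a longest vector of $R$.

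For instance, take the XOR classes $X=\{(0,0),(1,1)\}$ and $Y=\{(0,1),(1,0)\}$. The longest vector, $(1,1)$, is cut off by $x_1+x_2-3/2$. If $h$ is its indicator, then $2x_1+2x_2-4h-1$ equals $-1$ on $X$ and $1$ on $Y$.

The closest earlier method is the sequential learning of Marchand, Golea and Ruján (1990), which also removes subsets of a single class one after another. There a subset only has to be separated from the points that remain. In a RDP it must also be separated from the points already selected.

The ingredients used below are familiar. A farthest point of a set is an exposed point, as has long been known (Straszewicz, 1935). Training patterns serve as weight vectors in the convergence proofs of Gallant (1990) and Parekh, Yang and Honavar (2000). Overriding a neuron by a large weight on earlier outputs is the device of Rojas (2017, 2025). Class labels are assembled from the indicators of a partition in Sethi (1990) and Hajnal (2026). Network size is bounded by a rank argument in Sartori and Antsaklis (1991). What this note contributes is the reduction of the whole RDP convergence theorem to one elementary statement, Proposition 3.

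Section 2 fixes the notation and states that proposition. Section 3 deals with two classes and contains the main result, Theorem 5. Section 4 deals with $m$ classes. Section 5 compares the proof with earlier ones, and Section 6 concludes. All proofs are in Appendix A, and none of them relies on a cited result.

## 2. Background

### 2.1. Preliminaries

The classes are pairwise disjoint finite subsets of $\mathbb{R}^d$. Their union is $S$, and $n=\mathrm{Card}(S)\ge 2$. When there are two classes we take both to be non-empty, since otherwise they are LS from the start.

We write $\|\mathbf{x}\|$ for the Euclidean norm. For $A\subseteq S$, the indicator $1_A$ equals $1$ on $A$ and $0$ on $S\setminus A$. The real functions on $S$ form a vector space of dimension $n$.

### 2.2. Definitions and a basic property

#### 2.2.1. The recursive deterministic perceptron

**Definition 1.** *A RDP is a finite sequence of neurons $(\mathbf{w}_j,t_j,a_j,b_j)$, $j=0,1,\dots$, with $\mathbf{w}_j\in\mathbb{R}^{d+j}$ and real numbers $t_j$ and $a_j<b_j$. On input $\mathbf{x}$, neuron $j$ receives the augmented vector*

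$$\varphi_j(\mathbf{x})=(\mathbf{x},h_0(\mathbf{x}),\dots,h_{j-1}(\mathbf{x})).$$

*Its output $h_j(\mathbf{x})$ is $a_j$ if $\mathbf{w}_j^{\mathrm T}\varphi_j(\mathbf{x})+t_j$ is negative, and $b_j$ if it is positive. The RDP separates $X$ and $Y$ if its last neuron takes one of its values on $X$ and the other on $Y$.*

#### 2.2.2. Linear separability

**Definition 2.** *Suppose that neurons $0,\dots,i-1$ have been built. Let $V_i$ be the vector space of the functions on $S$ of the form*

$$\mathbf{x}\mapsto\mathbf{w}^{\mathrm T}\varphi_i(\mathbf{x})+t\qquad(\mathbf{w}\in\mathbb{R}^{d+i},\ t\in\mathbb{R}).$$

*A set $Z\subseteq S$ can be cut off at step $i$ if some $f\in V_i$ is positive on $Z$ and negative on $S\setminus Z$. Two classes $X,Y$ are LS at step $i$ if $Y$ can be cut off.*

This is ordinary linear separability of the augmented vectors. Note that $V_i$ contains the constants and all the functions $\mathbf{x}\mapsto\mathbf{p}^{\mathrm T}\mathbf{x}$.

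All the convergence theorems follow from the next proposition, with $\tau$ a class label.

**Proposition 3.** *Let $A_1,\dots,A_k$ ($k\ge0$) be disjoint non-empty subsets of $S$ whose indicators lie in $V_i$, and let $R=S\setminus(A_1\cup\dots\cup A_k)$. Suppose that a function $\tau:S\to\mathbb{R}$ is constant on each $A_j$ and does not lie in $V_i$. Then:*

*(a) there is a point $\mathbf{p}\in R$ such that $\{\mathbf{p}\}$ can be cut off at step $i$;*

*(b) $k\le n-3$.*

## 3. NLS to LS transformation for two classes

The algorithms of Tajine and Elizondo share the loop in Table 1. They differ in which subsets are admissible and in the output values.

**Table 1.** The common loop of the transformation algorithms

> **FOR** $i=0,1,2,\dots$, **WHILE** the classes are NLS at step $i$:
>
> 1. Select a non-empty admissible set $Z_i\subseteq S$ that can be cut off at step $i$.
> 2. Add an IN whose output $h_i$ is $\alpha_i$ on $Z_i$ and $\beta_i$ on $S\setminus Z_i$, where $\alpha_i\ne\beta_i$.
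>
> **FINALLY**, add an output neuron whose weighted sum separates the classes.

If $f$ cuts off $Z_i$, the IN in line 2 uses the weighted sum $f$ when $\alpha_i>\beta_i$, and $-f$ otherwise. The only property of the outputs that we need is

$$1_{Z_j}=\frac{h_j-\beta_j}{\alpha_j-\beta_j}\in V_i\qquad\text{for all } j<i. \tag{1}$$

In this section $S=X\cup Y$, and $a<b$ are arbitrary real numbers.

### 3.1. The general algorithm

Here $(\alpha_i,\beta_i)=(a,b)$. A set $Z_i$ is admissible if, for every $j<i$ and every $\mathbf{x}\in Z_i$, some $\mathbf{y}\in S\setminus Z_i$ has $h_j(\mathbf{y})=h_j(\mathbf{x})$. This is the predicate $nmcc_d$ of Tajine and Elizondo, and the following result contains their Theorems 12 and 13.

**Theorem 4.** *In every run of the general algorithm, a selection is possible whenever the classes are NLS. The selected sets are pairwise distinct, and the classes are LS after at most $2^{n-1}$ steps.*

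### 3.2. The specialized algorithm

#### 3.2.1. Description and convergence

Let $R_i=S\setminus(Z_0\cup\dots\cup Z_{i-1})$. A set $Z_i$ is admissible in either of two cases:

- $Z_i\subseteq X\cap R_i$, and then $(\alpha_i,\beta_i)=(a,b)$;
- $Z_i\subseteq Y\cap R_i$, and then $(\alpha_i,\beta_i)=(b,a)$.

The main result contains Theorems 14 and 15 of Tajine and Elizondo.

**Theorem 5.** *In every run of the specialized algorithm, a selection is possible whenever the classes are NLS, and the classes are LS after at most $n-2$ steps. The resulting RDP separates $X$ and $Y$ and has at most $n-1$ neurons, including the output neuron.*

No selection strategy gives a better bound for all inputs.

**Proposition 6.** *Let $X$ and $Y$ be the odd and the even elements of $\{1,\dots,n\}\subset\mathbb{R}$. Then every run of the specialized algorithm takes exactly $n-2$ steps.*

#### 3.2.2. Example

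Let $X=\{-2,0,2\}$, $Y=\{-1,1\}$, $a=0$ and $b=1$. Suppose that $Z_0=\{2\}$ and $Z_1=\{-2\}$ have been selected. The remaining points lie between the selected ones, so none of them can be cut off using $x$ alone.

However, $1_{R_2}=h_0+h_1-1$ is now available. At $x=-2,-1,0,1,2$, the function $x+2\cdot1_{R_2}$ takes the values $-2,1,2,3,2$. Subtracting $5/2$ cuts off $Z_2=\{1\}$. After this third step,

$$-2x-4h_0+4h_1+4h_2-1$$

equals $-1$ on $X$ and $1$ on $Y$.

## 4. From 2 to $m$ classes

### 4.1. Linear separability for $m$ classes

Fix an increasing arithmetic sequence $c_0<\dots<c_m$. In our notation, the notion introduced by Tajine and Elizondo reads as follows.

**Definition 7.** *The classes $X_1,\dots,X_m$ are LS at step $i$ if there are $f\in V_i$ and a permutation $\sigma$ of $\{1,\dots,m\}$ such that $c_{l-1}<f<c_l$ on $X_{\sigma(l)}$ for every $l$.*

The choice of the arithmetic sequence is immaterial, because $V_i$ is closed under $f\mapsto\lambda f+\mu$. The output neuron of an $m$-RDP has $m$ values and reports which interval contains $f(\mathbf{x})$.

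### 4.2. The specialized algorithm for $m$ classes

The loop is that of Table 1, with Definition 7 as its test. A set $Z_i$ is admissible if $Z_i\subseteq X_l\cap R_i$ for some $l$.

Tajine and Elizondo take $\alpha_i$ and $\beta_i$ to be adjacent terms of a particular strictly increasing sequence. We allow any $\alpha_i\neq\beta_i$, so the next result contains their Theorems 24 and 25.

**Theorem 8.** *In every run of the algorithm for $m$ classes, a selection is possible whenever the classes are NLS, and the classes are LS after at most $n-2$ steps. The resulting $m$-RDP separates $X_1,\dots,X_m$.*

## 5. Comparison with other proofs

To our knowledge, the only earlier argument for arbitrary selections is that of Tajine and Elizondo. Table 2 sets it beside the present one.

**Table 2.** What the two proofs use

| Task | Tajine and Elizondo (1998) | This note |
|---|---|---|
| Preparation | The convex hull criterion for separability, proved from Minkowski sums and the half-space description of polytopes; extreme points | Eq. (1) |
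| A selection exists | A contradiction, obtained by eliminating the coefficients of a convex combination class by class | The explicit function $\mathbf{p}^{\mathrm T}\mathbf{x}+M1_R(\mathbf{x})$ |
| The classes become LS | A count of the occurrences of each output value in the augmented vectors | The label is a combination of indicators |
| $m$ classes | Both arguments repeated, with a specially chosen quadratic sequence of outputs | The same proof with another label |
| Number of steps | At most $n-1$ | At most $n-2$, which is sharp |

The weaker statement that *some* threshold network separates the classes has several short proofs (Huang and Huang, 1991; Sartori and Antsaklis, 1991; Rojas, 2025; Hajnal, 2026). Those constructions choose their own neurons. They do not show that an arbitrary partial run of the RDP algorithm can be completed.

## 6. Discussion and concluding remarks

The specialized algorithms converge because their outputs, together with the constants, span the indicators of a partition of the data. The number of classes and the particular output values play no role. The proof also supplies a valid next neuron by a formula, so a heuristic search for large subsets always has a selection to fall back on.

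Theorem 5 applies in particular when each $Z_i$ is chosen with maximum cardinality. The computational cost of finding such a subset (Theorem 16 of Tajine and Elizondo) is a separate question, which is not treated here.

## Appendix A

**Proof of Proposition 3:**

We have $1_R=1-\sum_j1_{A_j}\in V_i$. If $R$ had at most one point, $\tau$ would be a linear combination of $1_{A_1},\dots,1_{A_k},1_R$ and would lie in $V_i$. So $R$ has at least two points.

(a) Let $\mathbf{p}$ be a point of $R$ of largest norm, and put $g(\mathbf{x})=\mathbf{p}^{\mathrm T}\mathbf{x}$. For every $\mathbf{x}\in R\setminus\{\mathbf{p}\}$,

$$2\bigl(g(\mathbf{p})-g(\mathbf{x})\bigr)=\|\mathbf{p}-\mathbf{x}\|^2+\|\mathbf{p}\|^2-\|\mathbf{x}\|^2>0. \tag{2}$$

Hence, for $M>\max_S g-g(\mathbf{p})$, the function $g+M1_R\in V_i$ attains its maximum over $S$ only at $\mathbf{p}$. Subtracting a constant strictly between its two largest values cuts off $\{\mathbf{p}\}$.

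(b) The $k+3$ functions $1_{A_1},\dots,1_{A_k},1_R,g,\tau$ are linearly independent. Indeed, the indicators have disjoint non-empty supports; $g$ is outside their span, being non-constant on $R$ by Eq. (2); and $\tau$ is outside $V_i$, which contains all the others. Thus $k+3\le n$. □

**Proof of Theorem 4:**

Suppose that the classes are NLS at step $i$. Then $\tau=1_Y-1_X\notin V_i$. Call $\mathbf{x}$ *isolated* if, for some $j<i$, it is the only point of $S$ at which $h_j$ takes the value $h_j(\mathbf{x})$. In that case $\{\mathbf{x}\}$ is $Z_j$ or $S\setminus Z_j$, so $1_{\{\mathbf{x}\}}\in V_i$ by Eq. (1).

Apply Proposition 3(a) to the singletons of the isolated points. It gives a point $\mathbf{p}$ which is not isolated and can be cut off. Not being isolated means exactly that $\{\mathbf{p}\}$ is admissible.

An admissible non-empty $Z_i$ cannot equal $Z_j$ or $S\setminus Z_j$ for $j<i$, since the value of $h_j$ on $Z_i$ would then occur nowhere else. So the unordered pairs $\{Z_i,S\setminus Z_i\}$ are distinct, and there are only $2^{n-1}$ such pairs. □

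**Proof of Theorem 5:**

Suppose that the classes are NLS at step $i$. Then $\tau=1_Y-1_X\notin V_i$. The sets $Z_0,\dots,Z_{i-1}$ are disjoint and non-empty, $\tau$ is constant on each of them, and their indicators lie in $V_i$ by Eq. (1).

By Proposition 3(a), some singleton in $R_i$ can be cut off, and any such singleton is admissible. By Proposition 3(b), $i\le n-3$. So the loop never gets stuck, and it ends with LS classes after at most $n-2$ steps. The output neuron then separates $X$ and $Y$. □

**Proof of Proposition 6:**

Suppose that $R_i$ consists of $n-i$ consecutive integers, as it does for $i=0$, and that $n-i\ge3$. The outputs $h_0,\dots,h_{i-1}$ are constant on $R_i$. So every $f\in V_i$ is affine, and hence monotone, on $R_i$.

Such an $f$ cannot alternate in sign, so the classes are NLS. For the same reason $Z_i$ is an initial or final segment of $R_i$. As it lies within one class, it is a single endpoint, and $R_{i+1}$ consists of $n-i-1$ consecutive integers. By induction at least $n-2$ steps are made, and Theorem 5 gives equality. □

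**Proof of Theorem 8:**

Let $\tau$ equal $(c_{l-1}+c_l)/2$ on $X_l$ for each $l$. If the classes are NLS at step $i$, then $\tau\notin V_i$ by Definition 7. The proof of Theorem 5 now applies with this $\tau$. □
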